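# A Law of the Iterated Logarithm for Private Stopping Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stopping rule reads i.i.d. samples until it can release a $(1\pm\alpha)$-approximation of their mean $\mu$ with confidence $1-\beta$. Without privacy, the probability $\mu$ of a rare event can be estimated after a constant number of occurrences. We ask how many occurrences a differentially private rule must wait for, and determine the expected number up to an additive $O(1/\varepsilon)$. Under $\varepsilon$-DP, as $\mu\to0$, it is
$$\tfrac{1-\beta}{\varepsilon}\left(\log\log\tfrac1\mu+3\log\log\log\tfrac1\mu+O(1)\right).$$
Under $(\varepsilon,\delta)$-DP it stays bounded, and its worst-case value as $\delta\to0$ is $\frac{1-\beta}{\varepsilon}(L+\log L+\log\log L+O(1))$, where $L=\log(\varepsilon/\delta)$. For samples of either sign we give a variance-adaptive private rule and a matching non-asymptotic lower bound, iterated logarithms included.

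## 1 Introduction

The classical way to estimate a small probability $\mu$ is to sample until the event has occurred a fixed number of times. Dagum et al. (2000) showed that $O(\log(1/\beta)/\alpha^2)$ occurrences give relative error $\alpha$ with confidence $1-\beta$, however small $\mu$ is. When the event is, say, an adverse reaction to a drug, this procedure is plainly not private: it always halts on a patient who had the reaction.

Sajed and Sheffet (2019) introduced stopping rules whose halting time and estimate are jointly differentially private (Dwork et al., 2006). On samples in $[-1,1]$, their rule has sample complexity
$$O\left(\frac{\log\frac1\beta+\log\log\frac1{\alpha|\mu|}}{\alpha^2\mu^2}+\frac{\log\frac1\beta}{\varepsilon\alpha|\mu|}+\frac{\log\log\frac1{\alpha|\mu|}}{\varepsilon|\mu|}\right).$$
Their lower bound matches this when the variance is constant and $\log(1/\beta)$ dominates the iterated logarithms. They left open the remaining regime, a private version of the Bernstein rule of Mnih et al. (2008), and the case of $(\varepsilon,\delta)$-DP.

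The first iterated logarithm above has a statistical cause: one is already needed to learn the sign of $\mu$ (Farrell, 1964). For nonnegative samples that cause is absent. This raises a question. *Does privacy create a law of the iterated logarithm of its own, and if so, what is its exact form?*

**Our Contribution and Organization.** We show that it does. After the preliminaries in Section 2, we prove three pairs of matching bounds.

* In Section 3 we treat $\varepsilon$-DP on samples in $[0,1]$. With $\ell=\log\log(1/\mu)$, our rule reads at most $\frac{1-\beta}{\varepsilon\mu}(\ell+3\log\ell+5)$ samples in expectation for all small $\mu$. No rule can replace the $5$ by a number below $-3$.
* In Section 4 we treat $(\varepsilon,\delta)$-DP, where $\ell+3\log\ell$ is replaced by $L+\log L+\log\log L$. At a fixed time, $(L+O(1))/\varepsilon$ occurrences suffice to announce privately that the event has occurred (Desfontaines et al., 2022). A stopping rule must pay two further terms.
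* In Section 5 we return to samples in $[-1,1]$ and give a private Bernstein rule with a matching lower bound. This closes the iterated-logarithm gap. It also shows that small variance does not remove the term $\log(1/\beta)/(\varepsilon\alpha|\mu|)$, a possibility raised by Sajed and Sheffet.

Several ingredients come from earlier work. Packing arguments (Hardt and Talwar, 2010) are a known source of $\log\log$ terms in private estimation at an unknown scale (Karwa and Vadhan, 2018; Dong and Yi, 2023), and we use one in Section 5. The lower-order terms in Sections 3 and 4 need different arguments. Our basic mechanism generalizes the sparse vector technique (Dwork et al., 2009) with Gumbel noise. That version is due to Durfee (2023), who found its output distribution and showed that structured queries can reduce the privacy loss. The last two phases of our Bernstein rule follow Dagum et al. (2000).

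Recent private sequential tests (Michel et al., 2025; Jacobsen et al., 2026) concern two fixed hypotheses, so no unknown scale arises. Work on threshold monitoring (Cohen et al., 2024) and on continual release with relative error (Li et al., 2026) concerns worst-case streams, with bounds up to constant or polylogarithmic factors.

**Discussion.** Sajed and Sheffet suggest that algorithms making fewer input-dependent choices are cheaper to privatize. Our results show a limit to this principle. Consider releasing the Laplace-noised mean of each of infinitely many disjoint batches of doubling length. At any fixed time $t\ge C_{\alpha,\beta}/(\varepsilon\mu)$, the latest release is accurate with probability $1-\beta$, and no iterated logarithm appears. A stopping rule makes only one choice, but pays more because that choice is irrevocable.

## 2 Preliminaries

**Stopping Rules.** Throughout, $0<\varepsilon\le1$ and $0<\alpha,\beta\le\frac12$. Samples lie in $[0,1]$, except in Section 5. A *rule* reads a stream one entry at a time. It either halts at a time $\tau\ge0$ and releases $\hat\mu$, or runs forever ($\tau=\infty$). It is an *$(\alpha,\beta)$-stopping rule* if, on i.i.d. samples with any mean $\mu\ne0$, it halts with $|\hat\mu-\mu|\le\alpha|\mu|$ with probability at least $1-\beta$.

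We write $S_t=\sum_{s\le t}X_s$, also for non-integer $t$. We write $\Pr_x$ for probability on a fixed stream $x$, and $\Pr_0$ for the all-zero stream. Wald's identity $\mu\,\mathbb E\tau=\mathbb E S_\tau$ holds even if both sides are infinite. We measure a rule on a given distribution by
$$\mathrm{cost}=\frac{\varepsilon\mu\,\mathbb E\tau}{1-\beta}=\frac{\varepsilon\,\mathbb ES_\tau}{1-\beta}.$$

**Differential Privacy.** A rule is $(\varepsilon,\delta)$-DP if $\Pr_x[O]\le e^\varepsilon\Pr_{x'}[O]+\delta$ for all streams $x,x'$ differing in one entry and all events $O$ determined by $(\tau,\hat\mu)$. It is $\varepsilon$-DP if $\delta=0$. Suppose $x$ and $z$ differ in at most $k$ of their first $t$ entries, and $I\subseteq\{0,\dots,t\}$. Then group privacy gives
$$\Pr_x[\tau\in I]\le e^{\varepsilon k}\big(\Pr_z[\tau\in I]+\delta/\varepsilon\big).\tag{1}$$

**Concentration Bounds.** We use the Chernoff and Bernstein inequalities, and the bound
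$$\mathbb Ee^{-\theta S_k}\le e^{-(1-e^{-\theta})\mu k}\le e^{-0.6\theta\mu k}\qquad(0\le\theta\le1).\tag{2}$$

**Additional Facts.** Logarithms are natural. The following facts are proved in Appendix A.

**Fact 2.1.** *Every $(\alpha,\beta)$-stopping rule satisfies $\Pr_0[\tau<\infty]\le\beta$.*

**Fact 2.2.**

(a) *For integers $n\ge1$ and $t\ge0$, $\ \int_0^1\Pr[\mathrm{Bin}(t,\mu)=n]\,\frac{d\mu}{\mu}\le\frac1n$.*

(b) *For fixed $\varepsilon$ and all large real $N$, $\ \sum_{1\le n\le N}(N-n)\frac{e^{\varepsilon n}}n\le\frac{2e^{\varepsilon N}}{\varepsilon^2N}$.*

(c) *For $y\ge0$ and $\eta,\mu>0$, $\ \varepsilon\mu\sum_{k\ge0}\mathbb E\min\{1,e^{\eta(y-\varepsilon S_k)}\}\le y+1+\frac1\eta$.*

## 3 An Optimal Stopping Rule under Pure Privacy

The rules of this section and the next are built from a mechanism we call a *clock*. Its parameters are:

* an interval $J$ of times, and a starting time $s_0\le\min J$;
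* positive weights $(w_t)_{t\in J}$ of total at most $1$;
* an exponent $\eta\in(0,1]$ and an offset $\kappa\in\{0,1\}$.

The clock draws a threshold $Z>0$ with $\Pr[Z>z]=(1+z)^{-\eta}$ and maintains
$$B_t=\sum_{s_0\le s\le t}x_s,\qquad \Lambda_t=\sum_{s\in J,\ s\le t}w_s\big(e^{\varepsilon B_s}-\kappa\big).$$
It *rings* at the first $t\in J$ with $\Lambda_t\ge Z$. Let $p_t$ be the probability that it rings at $t$, and $p_\infty$ the probability that it never rings.

**Lemma 3.1.** *Increase one entry of the stream, and mark the new probabilities with a prime. Then*
$$e^{-\eta\varepsilon}p_\infty\le p'_\infty\le p_\infty,\qquad e^{-\eta\varepsilon}p_t\le p'_t\le e^\varepsilon p_t+\kappa\eta(e^\varepsilon-1)w_t .$$

*Proof.* Say entry $i$ increases by $d\le1$, and put $c=e^{\varepsilon d}$. We may assume $i\ge s_0$. We have
$$1+\Lambda_t=\Big(1-\kappa\sum_{s\in J,\,s\le t}w_s\Big)+\sum_{s\in J,\,s\le t}w_se^{\varepsilon B_s}.$$
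Every term is nonnegative and gets multiplied by $1$ or $c$. So $1+\Lambda_t$ is multiplied by a factor in $[1,c]$. This proves the claim for $p_\infty=(1+\Lambda_{\sup J})^{-\eta}$.

For $t<i$, $p_t$ does not change. For $t\ge i$, put $\Delta_t=\Lambda_t-\Lambda_{t-1}$. Then
$$p_t=\eta\Delta_t\int_0^1\big((1-\theta)(1+\Lambda_{t-1})+\theta(1+\Lambda_t)\big)^{-1-\eta}d\theta .$$
The integral is at most $1$ and is multiplied by a factor in $[c^{-1-\eta},1]$. Also $\Delta_t'=c\Delta_t+\kappa(c-1)w_t$. Both bounds follow. ∎

Our estimates depend on the halting time alone. We take a differentiable function $h$ on $(0,\infty)$ with
$$h(t)\ge H_0\ge1,\qquad -1\le t\,h'(t)\le\tfrac12,\tag{3}$$
use the weights $w_t=e^{-h(t)}/t$, and release $\hat\mu=h(\tau)/(\varepsilon\tau)$. By (3), $w_s\ge w_t\ge w_s(s/t)^{3/2}$ for $s\le t$.

Also by (3), the derivative of $\log(h(t)/t)$ with respect to $\log t$ lies in $[-2,-\frac12]$. Hence $h(t)=\varepsilon\mu t$ has a unique solution $t_\mu$. Put
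$$H=h(t_\mu),\qquad a=\alpha/4,\qquad t_\pm=\lfloor(1\pm a)t_\mu\rfloor,\qquad m=\lceil1/(\varepsilon\mu)\rceil .$$
Note that $t_\mu\ge H$ and $m\le2t_\mu/H$. If $t_-<\tau\le t_+$, then $\hat\mu/\mu\in[(1+a)^{-2},(1-a)^{-2}]$, so the estimate is accurate. The next lemma controls early and late halting.

**Lemma 3.2.** *There is $c=c(\alpha)>0$ such that, if $H_0$ is large enough in terms of $\alpha$, every distribution with mean $\mu>0$ satisfies*

(i) $\mathbb E\min\{1,\sum_{s\le t_-}w_s(e^{\varepsilon S_s}-1)\}\le e^{-cH}$;

(ii) $\mathbb E\min\{1,(mw_{t_+}e^{\varepsilon S_k})^{-1/2}\}\le e^{-cH}$ *for every integer $k\ge(1+a/2)t_\mu$.*

*Proof.* By the Chernoff bound, each of the events $\varepsilon S_{t_-}\le(1-a/2)H$ and $\varepsilon S_k\ge(1+a/4)H$ fails with probability $e^{-\Omega(a^2H)}$.

On the first event, $e^{\varepsilon S_s}-1\le\varepsilon S_se^{(1-a/2)H}$ for all $s\le t_-$. Moreover,
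$$\mathbb E\sum_{s\le t_-}w_s\varepsilon S_s=\varepsilon\mu\sum_{s\le t_-}e^{-h(s)}\le\varepsilon\mu e^{-H}\sum_{s\le t_\mu}\sqrt{t_\mu/s}\le2He^{-H}.$$
So this event contributes at most $2He^{-aH/2}$ to (i).

Since $mw_{t_+}\ge e^{-H}/(2H)$, the second event contributes at most $(2He^{-aH/4})^{1/2}$ to (ii). ∎

For pure privacy, fix a large $t_0=t_0(\alpha,\beta)$ and put $u(t)=\log\log(t+t_0)$. We take
$$w_t=-\frac{d}{dt}\frac1{u(t)}=\frac1{(t+t_0)\log(t+t_0)\,u(t)^2}.$$
Then $h(t)=\log(1+t_0/t)+u(t)+2\log u(t)$, which satisfies (3) with $H_0=u(0)$. Let $W_t=\sum_{1\le s\le t}w_s$ and $W=W_\infty$. Comparison with an integral gives
$$1/u(t+1)\le W-W_t\le1/u(t).\tag{4}$$
In particular we may assume $W\le\min\{\beta,\frac1{10}\}$.

> **Algorithm 1.**
> 1. With probability $1-(1-\beta)(1+W)$, halt at time $0$ and release $0$.
> 2. Otherwise run a clock with $J=\{1,2,\dots\}$, $s_0=1$, $\eta=1$, $\kappa=0$.
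> 3. When it rings, halt and release $h(\tau)/(\varepsilon\tau)$.

Step 1 spends the part of the error probability that the clock does not need. Omitting it increases the expected time by a factor of at most $1/(1-\beta)$.

**Theorem 3.3.** *For $t_0$ large enough, Algorithm 1 is an $\varepsilon$-DP $(\alpha,\beta)$-stopping rule. For every distribution whose mean $\mu>0$ is small enough in terms of $\varepsilon,\alpha,\beta$,*
$$\mathrm{cost}\le\ell+3\log\ell+5,\qquad \ell=\log\log(1/\mu).$$

*Proof.* Privacy follows from Lemma 3.1. For the other claims we use
$$\Pr[\tau>t\mid X]=(1-\beta)\frac{1+W}{1+\Lambda_t},\qquad \Lambda_t\ge mw_te^{\varepsilon S_{t-m}}\quad(t\ge m).\tag{5}$$

We first prove accuracy. We have $\frac1{1+\Lambda_t}\ge\frac1{1+W_t}-\min\{1,\Lambda_t-W_t\}$. By (4), $W-W_{t_-}\ge1/u(t_\mu)\ge1/H$. Also $t_+-m\ge(1+a/2)t_\mu$ for large $H_0$. Lemma 3.2 now gives
$$\Pr[t_-<\tau\le t_+]\ge(1-\beta)\Big(1+\frac1{2H}-4e^{-cH}\Big)\ge1-\beta .$$

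We turn to the cost, which by (5) equals $\varepsilon\mu\sum_{t\ge0}\mathbb E\frac{1+W}{1+\Lambda_t}$. Let $\mu\to0$, put $T=\lfloor2\ell/(\varepsilon\mu)\rfloor$, and put
$$y=\log\frac{1+W}{mw_T}=\ell+3\log\ell+\log2+\log(1+W)+o(1).$$
We split the sum into three ranges.

* The times $t<m$ contribute at most $1+W+o(1)$.
* For $m\le t\le T$ we have $\Lambda_t\ge W_m$, and $W-W_m\le1/\ell$ by (4). So the summand is at most $(1+1/\ell)\,\mathbb E\min\{1,e^{y-\varepsilon S_{t-m}}\}$. By Fact 2.2(c), these times contribute at most $(1+1/\ell)(y+2)=y+3+o(1)$.
* For $t>T$, (2) and (5) bound the summand by $e^y(t/T)^{3/2}e^{-0.6\varepsilon\mu(t-m)}$. These times contribute $O(e^{y-1.2\ell})=o(1)$.

The total is at most $\ell+3\log\ell+4+\log2+2W+o(1)$, and $4+\log2+2W<4.9$. ∎

### 3.1 A Matching Lower Bound

By Fact 2.1, a rule has halting probability at most $\beta$ to distribute along the all-zero stream. By (1), spending it near time $1/\mu$ is what permits quick halting when the mean is $\mu$. Whatever is saved for later times also has a price, since it could have been used to halt at once. The proof balances these two effects.

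**Theorem 3.4.** *For every $\varepsilon$-DP $(\alpha,\beta)$-stopping rule there are arbitrarily small $\mu$ such that, on $\mathrm{Bernoulli}(\mu)$ samples,*
$$\mathrm{cost}\ge\ell+3\log\ell-3 .$$

*Proof.* For a large integer $j$ define
$$T_j=\exp(e^j),\quad r_j=\Pr_0[T_j<\tau<\infty],\quad d_j=r_j-r_{j+1},\quad N=\frac{j+3\log j-\log8}{\varepsilon}.$$
Draw $\mu$ so that $\log(1/\mu)$ is uniform on $[\frac32e^j,2e^j]$; its density is $2e^{-j}/\mu$. Probabilities and expectations below include this draw.

We have $\mu T_j\le\exp(-e^j/2)$ and $\mu T_{j+1}\ge\exp((e-2)e^j)$. So the event $G=\{S_{T_j}=0,\ S_{T_{j+1}}>N\}$ fails with probability $o(1/N)$.

On $G$, $S_\tau=0$ forces $\tau\le T_{j+1}$. Fact 2.1 therefore gives
$$\Pr[G,\ S_\tau=0]\le\Pr_0[\tau\le T_{j+1}]\le\beta-r_{j+1}.$$
For $1\le n\le N$, (1) and Fact 2.2(a) give
$$\Pr[G,\ S_\tau=n]\le\sum_{T_j<t\le T_{j+1}}e^{\varepsilon n}\Pr_0[\tau=t]\,\Pr[S_t=n]\le2e^{-j}d_j\frac{e^{\varepsilon n}}n .$$
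Now use $\mathbb ES_\tau\ge N-\mathbb E(N-S_\tau)_+$ and Fact 2.2(b). Since $e^{\varepsilon N}=e^jj^3/8$ and $\varepsilon N\ge j$, we obtain
$$\varepsilon\,\mathbb ES_\tau\ge(1-\beta)\varepsilon N+\Big(jr_{j+1}-\tfrac12j^2d_j\Big)-o(1).$$

Put $\phi_j=j(j+1)r_j$. The expression in the large parentheses equals $\frac{j}{2(j+1)}(\phi_{j+1}-\phi_j)$. As $\phi_j\ge0$ for all $j$, we have $\limsup_j(\phi_{j+1}-\phi_j)\ge0$.

Hence, along an infinite sequence of $j$, some $\mu$ in the $j$-th range has cost at least $j+3\log j-\log8-o(1)$. In that range $\ell\le j+\log2$. The theorem follows because $\log16<3$. ∎

**Discussion.** One $\log\ell$ comes from the factor $1/n$ in Fact 2.2(a): the $n$-th occurrence remains the latest for only about a $1/n$ fraction of the elapsed time. The other two come from the balance above. The best rule keeps about $1/\ell$ of its error probability in reserve, and so spends it at rate $1/\ell^2$ per unit of $\ell$. The accuracy $\alpha$ affects only how small $\mu$ must be.

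## 4 An Optimal Stopping Rule under Approximate Privacy

When $\delta>0$ we can use the offset $\kappa=1$, so that a clock never rings on the all-zero stream. The price is an additive privacy loss proportional to the total weight of the times that an entry influences. We therefore need to forget old entries.

Restarting the count at fixed times would sometimes discard most of the occurrences seen so far. Instead we use overlapping clocks, with each entry seen by two of them. The exponent $\eta=\frac12$ makes this overlap free.

> **Algorithm 2.**
> 1. Set $L=\log(\varepsilon/\delta)$, $A=\lceil L^2\rceil$, $H=L+\log(4\log A)$ and $w_t=e^{-H}/t$.
> 2. With probability $1-(1-\beta)(1+1/L)$, halt at time $0$ and release $0$.
> 3. Otherwise, for $j=0,1,\dots$, run an independent clock on the epoch $J=[A^j,A^{j+1})$, with $s_0=\lceil A^{j-1}\rceil$, $\eta=\frac12$, $\kappa=1$.
> 4. When a clock rings, halt and release $H/(\varepsilon\tau)$.

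In both theorems of this section, $\delta>0$ is small enough in terms of $\varepsilon,\alpha,\beta$, and $O(1)$ denotes an absolute constant.

**Theorem 4.1.** *Algorithm 2 is an $(\varepsilon,\delta)$-DP $(\alpha,\beta)$-stopping rule. For every distribution with mean $\mu>0$,*
$$\mathrm{cost}\le L+\log L+\log\log L+O(1).$$

*Proof.* Condition throughout on reaching Step 3.

We begin with privacy. Each epoch has total weight at most $2e^{-H}\log A=\delta/(2\varepsilon)$. The probability of halting at $t$ is the $p_t$ of the current clock times the $p_\infty$ of each earlier clock. The probability of never halting is the product of all the $p_\infty$.

Increasing one entry affects at most two clocks. By Lemma 3.1, each outcome keeps at least an $(e^{-\varepsilon/2})^2$ fraction of its probability. In the other direction, no $p_\infty$ increases. So each probability grows by a factor of at most $e^\varepsilon$, plus at most $\frac12(e^\varepsilon-1)w_t\le\varepsilon w_t$ for $t$ in the two affected epochs. These additive terms sum to at most $\delta$.

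Next we bound the tail of $\tau$, using the notation of Section 3 with $h\equiv H$. Suppose $t-2m\ge t/A$. The last $2m$ times up to $t$ meet at most two epochs, so $m$ of them lie in one epoch. At each of these times the count is at least $D_t=S_{t-2m}-S_{t/A}$. Since $mw_t\le1$, that epoch's clock reaches
$$1+\Lambda\ge1+mw_t(e^{\varepsilon D_t}-1)\ge mw_te^{\varepsilon D_t}.$$
Thus
$$\Pr[\tau>t\mid X]\le\min\{1,(mw_te^{\varepsilon D_t})^{-1/2}\}.\tag{6}$$

For accuracy, a union bound over clocks gives $\Pr[\tau\le t_-\mid X]\le\sum_{s\le t_-}w_s(e^{\varepsilon S_s}-1)$. For large $L$, the sum $D_{t_+}$ has at least $(1+a/2)t_\mu$ terms. By Lemma 3.2 and (6), the unconditional success probability is at least $(1-\beta)(1+1/L)(1-2e^{-cH})\ge1-\beta$.

Lastly we bound $\varepsilon\mu\sum_t\Pr[\tau>t]$. Put $T=\lfloor8t_\mu\rfloor$, $s=\lceil T/A\rceil$ and $y=H+\log(8H)$.

* The times $t<s+2m$ contribute at most $8H/A+5=O(1)$.
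* For $s+2m\le t\le T$ we have $mw_t\ge e^{-y}$ and $D_t\ge S_{t-2m}-S_s$. By (6) and Fact 2.2(c), these times contribute at most $y+3$.
* For $t>T$, $D_t$ has at least $t/2$ terms. Put $\zeta=\varepsilon\mu t\ge8H$. By (2) and (6), the summand is at most $\sqrt\zeta\,e^{H/2-0.15\zeta}\le\sqrt\zeta\,e^{-\zeta/12}$. These times contribute $O(1)$.

So the cost is at most $(1+1/L)(H+\log H+O(1))$, which is the stated bound. ∎

### 4.1 A Matching Lower Bound

Comparing the input directly with the all-zero stream gives only the leading term $L$. We pass through an intermediate stream. It has enough ones to make the additive term in (1) negligible, but it carries no information about $\mu$ across $\Theta(\log L)$ scales.

**Theorem 4.2.** *For every $(\varepsilon,\delta)$-DP $(\alpha,\beta)$-stopping rule there are arbitrarily small $\mu$ such that, on $\mathrm{Bernoulli}(\mu)$ samples,*
$$\mathrm{cost}\ge L+\log L+\log\log L-O(1).$$

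*Proof.* Put $N=(L+\log L+\log\log L)/\varepsilon$. For $0<\nu\le L^{-2}$ define
$$t_1=L^{-2}/\nu,\qquad t_2=L^{1/4}/\nu,\qquad t_3=L^{7/8}/\nu .$$
Take any $\nu$ so small that $\Pr_0[t_1<\tau<\infty]\le e^{-L}$. Recall that $\delta/\varepsilon=e^{-L}$ too.

Draw $\theta$ from $[\nu L^{1/4},\nu L^{1/2}]$ with density $4/(\theta\log L)$. Let $Y$ be a $\mathrm{Bernoulli}(\nu)$ stream and $Y'$ a $\mathrm{Bernoulli}(\theta)$ stream, with $Y$ independent of $(\theta,Y')$. The input is $X_t=\max\{Y_t,Y'_t\}$. Given $\theta$, it is a Bernoulli stream with mean $\mu\in[\theta,2\theta]$.

The intermediate stream $z$ agrees with $Y$ up to time $t_2$ and is zero afterwards. Let $k$ be its number of ones. Let $G_Y$ be the event that $k\ge L^{1/4}/2$ and that $Y$ has at most $L/4$ ones up to time $t_3$. Let
$$G=G_Y\cap\{S_{t_1}=0,\ \ S_{t_2}<L/2,\ \ S_{t_3}>N\}.$$
Given $\theta$, the means of $S_{t_1}$ and $S_{t_2}$ are at most $2L^{-3/2}$ and $2L^{3/4}$, and that of $S_{t_3}$ is at least $L^{9/8}-1$. The Markov and Chernoff bounds show that $G$ fails with probability $o(1/L)$.

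Small values of $S_\tau$ are handled directly. Fact 2.1 gives $\Pr[S_\tau=0]\le\beta$. On $G$, the times with $1\le S_t<L/2$ lie in $(t_1,t_3]$. Applying (1) to $X$ and the all-zero stream gives
$$\Pr[G,\ 1\le S_\tau<L/2]\le2e^{-L/2}.$$

Now fix $n$ with $L/2\le n\le N$. On $G$, the set $I_n=\{t:S_t=n\}$ lies in $(t_2,t_3]$. Up to its last element, $X$ and $z$ differ in $n-k$ entries. Two applications of (1) give
$$\Pr_X[\tau\in I_n]\le e^{\varepsilon(n-k)}\big(\Pr_z[\tau\in I_n]+e^{-L}\big),\qquad \Pr_z[t_2<\tau\le t_3]\le2e^{\varepsilon k-L}.\tag{7}$$

Condition on a stream $Y$ in $G_Y$. This fixes $z$ and leaves the law of $\theta$ unchanged. For $t\le t_3$, let $k_t\le n/2$ be the number of ones of $Y$ up to time $t$. Given $\theta$, $S_t-k_t$ is $\mathrm{Bin}(t-k_t,\theta)$. By Fact 2.2(a),
$$\Pr[t\in I_n\mid Y]\le\frac4{(n-k_t)\log L}\le\frac8{n\log L}.$$
Sum this against $\Pr_z[\tau=t]$ over $t_2<t\le t_3$ and use (7). In the main term the factors $e^{\pm\varepsilon k}$ cancel, and we obtain
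$$\Pr[G,\ S_\tau=n]\le e^{\varepsilon n-L}\Big(\frac{16}{n\log L}+e^{-\varepsilon L^{1/4}/2}\Big)\le\frac{17\,e^{\varepsilon n-L}}{n\log L}.$$

By Fact 2.2(b), these values of $n$ contribute at most $34/\varepsilon$ to $\mathbb E(N-S_\tau)_+$. Altogether,
$$\varepsilon\,\mathbb ES_\tau\ge(1-\beta)\varepsilon N-34-o(1).$$
So some $\mu\le2\nu L^{1/2}$ has cost at least $\varepsilon N-69$, and $\nu$ was arbitrarily small. ∎

## 5 A Private Bernstein Stopping Rule

We now allow samples in $[-1,1]$, with mean $\mu\neq0$ and variance $\sigma^2$. All bounds in this section are non-asymptotic, with absolute constants. Put $v=\sigma^2+|\mu|$ and $\mathrm{LL}(x)=\log\log(16x)$, and define
$$n_0=\Big(\frac{\sigma^2}{\alpha^2\mu^2}+\frac1{\varepsilon\alpha|\mu|}\Big)\log\frac1\beta,\qquad n_1=\Big(\frac{\sigma^2}{\mu^2}+\frac1{\varepsilon|\mu|}\Big)\mathrm{LL}\Big(\frac v{|\mu|}\Big),\qquad n_2=\frac{\mathrm{LL}(1/v)}{\varepsilon v}.$$
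There are two distinct iterated logarithms here. The one in $n_1$ reflects cancellation between signs, and is a constant for nonnegative samples. The one in $n_2$ is that of Section 3. Neither is multiplied by $1/\alpha$.

We use a subroutine $\mathrm{Est}(q,\lambda)$, for $0<q\le1\le\lambda$. It reads $n$ fresh samples, where $n$ is the least even integer with $n\ge\lambda/(\varepsilon q)$. It releases
$$\tilde\mu=\frac1n\sum_{i\le n}X_i+\mathrm{Lap}\Big(\frac4{\varepsilon n}\Big),\qquad \tilde V=\frac1n\sum_{i\le n/2}(X_{2i}-X_{2i-1})^2+\mathrm{Lap}\Big(\frac8{\varepsilon n}\Big),$$
and sets $U=\max\{0,2\tilde V+30q\}$. Let $\lambda_j=\log(36j^2/\beta)$.

> **Algorithm 3.**
> 1. For $j=1,2,\dots$ run $\mathrm{Est}(q,\lambda_j)$ with $q=2^{-j}$, until $\tilde V+|\tilde\mu|\ge25q$. Let $q_1$ be the last $q$.
> 2. For $j=1,2,\dots$ run $\mathrm{Est}(q,\lambda_j)$ with $q=q_12^{-j}$, until $|\tilde\mu|\ge2\rho$, where $\rho=\sqrt{2\varepsilon qU}+6q$. Set $b=\min\{1,|\tilde\mu|/2\}$.
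> 3. Run $\mathrm{Est}(\alpha b,\lambda_1)$ and keep its $U$.
> 4. Run $\mathrm{Est}(q,\lambda_1)$ with $q=\min\{\alpha b/12,\ \alpha^2b^2/(8\varepsilon U)\}$, and release its $\tilde\mu$.

**Theorem 5.1.** *Algorithm 3 is $\varepsilon$-DP. With probability at least $1-\beta$, it halts within $O(n_0+n_1+n_2)$ samples and releases a $(1\pm\alpha)$-approximation of $\mu$.*

*Proof.* The two statistics have sensitivities $2/n$ and $4/n$, so each call is $\varepsilon$-DP. The batches are disjoint, and their boundaries are determined by earlier releases. Hence the algorithm is $\varepsilon$-DP.

The variables $(X_{2i}-X_{2i-1})^2/2$ lie in $[0,2]$, with mean $\sigma^2$ and variance at most $2\sigma^2$. By Bernstein's inequality and the Laplace tail, with probability at least $1-6e^{-\lambda}$ a call satisfies
$$|\tilde\mu-\mu|\le\sqrt{2\varepsilon q\sigma^2}+6q,\qquad|\tilde V-\sigma^2|\le\sqrt{8q\sigma^2}+11q\le\tfrac12\sigma^2+15q .\tag{8}$$
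In that case $\sigma^2\le U\le3\sigma^2+60q$. By a union bound, (8) holds in all calls with probability at least $1-\beta$. Assume that it does.

In Phase 1, (8) shows that $\tilde V+|\tilde\mu|$ is within $\frac34v+23q$ of $v$. So the phase cannot end while $q>v$, and must end once $q\le v/192$. Thus $v/384\le q_1\le v$. Batch sizes grow geometrically, so the phase uses $O((\lambda_1+\mathrm{LL}(1/v))/(\varepsilon v))=O(n_0+n_2)$ samples.

In Phase 2 we have $|\tilde\mu-\mu|\le\rho\le\sqrt{6\varepsilon q\sigma^2}+17q$. At its end, therefore, $|\mu|/3\le b\le|\mu|$. It must end once $3\rho\le|\mu|$, which holds when $q$ is below a small constant multiple of
$$q^*=\min\{|\mu|,\ \mu^2/(\varepsilon\sigma^2)\}.$$
Since $\mu^2/v\le q^*\le v$, the phase has $O(1+\log(v/|\mu|))$ rounds, and its last $q$ is $\Omega(q^*)$. It uses $O((\lambda_1+\mathrm{LL}(v/|\mu|))/(\varepsilon q^*))=O(n_0+n_1)$ samples.

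Phase 3 gives $\sigma^2\le U\le3\sigma^2+60\alpha b$. So Phases 3 and 4 use $O(n_0)$ samples, and by (8) the final error is at most $\alpha b\le\alpha|\mu|$. ∎

### 5.1 A Matching Lower Bound

A rule can be tuned to any one scale, so we state the bound for most scales. Let $P(s,\mu)$ put mass $(s\pm\mu)/2$ on $\pm1$ and the rest on $0$. For integers $i,k\ge1$, let $P_{i,k}=P(4^{-i},4^{-i-k})$.

**Theorem 5.2.** *Let $\beta\le\frac18$ and fix an $\varepsilon$-DP $(\alpha,\beta)$-stopping rule. Let $n_{i,k}$ be the least $n$ with $\Pr[\tau\le n]\ge\frac34$ under $P_{i,k}$. Then $n_{i,k}=\Omega(n_0)$ for all $i,k$. Moreover, for any integers $I,K\ge2$, all but a $4/\sqrt I+4/\sqrt K$ fraction of the pairs with $i\le I$ and $k\le K$ satisfy*
$$n_{i,k}=\Omega(n_0+n_1+n_2).$$

*Proof.* Truncate the rule after $n$ samples. The KL divergence between its outputs under $P$ and $Q$ is at most $nD$, where
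$$D=\min\{\chi^2(P\|Q),\ \varepsilon\,d_{\rm TV}(P,Q)\}.$$
The first bound follows from data processing. The second follows from an optimal coupling, group privacy and convexity of the divergence (see Jacobsen et al., 2026, Lemma 2.1.1). So any event $E$ of the truncated output with $\Pr_P[E]\ge\frac12$ satisfies $\frac12\log(1/\Pr_Q[E])-\log2\le nD$, that is,
$$\Pr_Q[E]\ge\tfrac14e^{-2nD}.\tag{9}$$

Take $P=P_{i,k}=P(s,\mu)$, for which $\sigma^2$ and $v$ are $\Theta(s)$. The event $E_{i,k}=\{\tau\le n_{i,k},\ |\hat\mu-\mu|\le\alpha\mu\}$ has probability at least $\frac12$ under $P$. Since $\alpha\le\frac12$, events with different values of $i+k$ are disjoint. We apply (9) with three choices of $Q$.

First take $Q=P(s,(1+5\alpha)\mu)$. Since $(1+5\alpha)(1-\alpha)>1+\alpha$, we have $\Pr_Q[E_{i,k}]\le\beta$. Since $(1+5\alpha)\mu\le7s/8$, we have $D=O(\min\{\alpha^2\mu^2/s,\ \varepsilon\alpha\mu\})$. Hence $n_{i,k}=\Omega(n_0)$.

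Next fix $i$ and take $Q=P(s,0)$, so that $D=\min\{\mu^2/s,\ \varepsilon\mu/2\}$. Summing (9) over $k$ gives $\sum_ke^{-2n_{i,k}D}\le4$. So at most $4\sqrt K$ values of $k$ have $n_{i,k}D\le\frac14\log K$. The other $k\le K$ satisfy $n_{i,k}=\Omega(n_1)$, because $\mathrm{LL}(v/\mu)=O(\log K)$.

Lastly fix $k$ and let $Q$ be the point mass at $0$, so that $D=\varepsilon s$. Summing over $i$ in the same way, all but $4\sqrt I$ of the values $i\le I$ satisfy $n_{i,k}\ge(\log I)/(4\varepsilon s)=\Omega(n_2)$. ∎

## 6 Future Directions

Theorems 3.3 and 3.4 place the optimal additive constant between $-3$ and $5$, and we do not know its value. The sharp bounds of Sections 3 and 4 are asymptotic, and we have not tuned the weights for moderate $\mu$ and $\delta$. It would also be interesting to describe the transition between the two sections, where $\log\log(1/\mu)$ and $\log(1/\delta)$ are comparable, and to find the corresponding expansion under concentrated differential privacy.

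## References

E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. *COLT*, 2024.

P. Dagum, R. Karp, M. Luby and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing*, 29(5), 2000.

D. Desfontaines, J. Voss, B. Gipson and C. Mandayam. Differentially private partition selection. *PoPETs*, 2022.

W. Dong and K. Yi. Universal private estimators. *PODS*, 2023.

D. Durfee. Unbounded differentially private quantile and maximum estimation. arXiv:2305.01177, 2023.

C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

C. Dwork, M. Naor, O. Reingold, G. Rothblum and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35(1), 1964.

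M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

B. Jacobsen, T. Gonzalez, G. Brown, K. Fawaz and A. Ramdas. Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952, 2026.

V. Karwa and S. Vadhan. Finite sample differentially private confidence intervals. *ITCS*, 2018.

B. Li, W. Wang and P. Ye. Differentially private continual release with relative error. arXiv:2608.20230, 2026.

T. Michel, D. Basu and E. Kaufmann. DP-SPRT: Differentially private sequential probability ratio tests. arXiv:2508.06377, 2025.

V. Mnih, C. Szepesvári and J.-Y. Audibert. Empirical Bernstein stopping. *ICML*, 2008.

T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. *ICML*, 2019. arXiv:1905.09383.

## Appendix A: Missing Proofs

*Proof of Fact 2.1.* Fix $t$. On $\mathrm{Bernoulli}(\mu)$ samples, the first $t$ entries are all zero with probability $(1-\mu)^t$. An accurate estimate lies in $(0,2\mu]$. Hence
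$$\beta\ge(1-\mu)^t\big(\Pr_0[\tau\le t]-\Pr_0[\tau\le t,\ 0<\hat\mu\le2\mu]\big).$$
Let $\mu\to0$ and then $t\to\infty$. ∎

*Proof of Fact 2.2.* (a) For $n\le t$, the integral is $\binom tn\int_0^1\mu^{n-1}(1-\mu)^{t-n}d\mu=1/n$. For $n>t$ it is zero.

(b) With $d=N-n$, the sum equals $\frac{e^{\varepsilon N}}N\sum_n\frac Nn\,de^{-\varepsilon d}$. In the last sum, the terms with $d>\sqrt N$ total at most $N^3e^{-\varepsilon\sqrt N}=o(1)$. For the other terms, $N/n=1+o(1)$. The sum of the unimodal function $de^{-\varepsilon d}$ over unit-spaced points is at most its integral plus its maximum, which is $\varepsilon^{-2}+(e\varepsilon)^{-1}<1.4\,\varepsilon^{-2}$.

(c) Let $\xi$ be an independent exponential variable with mean $1/\eta$. The $k$-th summand equals $\Pr[\varepsilon S_k\le y+\xi]$. So the sum equals $\mathbb E\tau'$, where $\tau'$ is the first $k$ with $\varepsilon S_k>y+\xi$. By Wald's identity, $\varepsilon\mu\,\mathbb E\tau'=\mathbb E[\varepsilon S_{\tau'}]\le y+1/\eta+\varepsilon$. ∎
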